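# Which Robust Set Sizes Are Tractable? A Dichotomy for Robust Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust assortment optimization protects a seller against preference shifts by maximizing worst-case revenue over a Kullback–Leibler ball around a nominal choice model. Lu, Han, Zhong, Zhou and Blanchet (2026) let the radius of this ball depend on the assortment, and solved planning and offline learning for two choices of radius. We determine how far these results extend. For a multinomial logit nominal model, we classify all smooth rules that set the radius from the total attraction of the assortment. If a rule satisfies an explicit differential inequality, then unconstrained optima are revenue-ordered, planning takes polynomial time, and pessimistic rank-breaking learns under item-wise coverage. For every other rule all three conclusions fail: a three-item instance breaks revenue ordering, planning is NP-hard, and the learner suffers constant loss however well the optimal items are covered. The varying radius of Lu et al. is extremal: multiplying it by any constant in $(0,1)$ makes planning NP-hard. Finally, the worst-case minimax suboptimality over the tractable rules is $\widetilde\Theta(K^{3/2}/\sqrt n)$, where $K$ bounds the assortment size and $n$ is the item-wise coverage. This holds even with uniform revenues.

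## 1 Introduction

A retailer that selects products from past sales data must allow for customers whose preferences have since changed. A distributionally robust seller evaluates each assortment under the least favorable choice distribution near the one that generated the data. The radius of that neighborhood is a modeling decision, and it need not be the same for all assortments. A seller may, for example, trust the forecast for a popular assortment more than the forecast for a niche one.

Lu et al. (2026) built a framework with this freedom. They analyzed a constant radius and one particular radius that decreases with the attraction of the assortment. In both cases the convenient properties of the multinomial logit (MNL) model survive. Unconstrained optima are revenue-ordered, and planning is efficient. Moreover, optimizing against lower confidence bounds succeeds once each item of the optimal assortment has been displayed often enough. The proofs use the algebraic form of the two examples, which leaves the following question:

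> *For which assortment-dependent robust set sizes do efficient planning and pessimistic learning from item-wise coverage remain valid?*

We answer it for all smooth radii that depend on the assortment through its total attraction.

### 1.1 Contributions

**An exact criterion.** We call a rule *admissible* if it satisfies the differential inequality of Definition 2.3. Admissibility is equivalent to each of three properties: optimality of revenue-ordered assortments, the monotonicity lemma of Lu et al., and consistency of their algorithm PR²B under item-wise coverage. Unless P = NP, it is also equivalent to polynomial-time planning (Corollary 4.5).

**Lower bounds for every inadmissible rule.** The negative results hold for each fixed inadmissible rule, including very natural ones. A radius proportional to the $\gamma$-th power of the no-purchase probability is tractable for $0\le\gamma\le1$ and NP-hard for every $\gamma>1$. No admissible radius decreases faster than the varying radius of Lu et al.

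**Optimal learning rates for the admissible class.** We bound the suboptimality of PR²B for all admissible rules, with no burn-in condition. The worst case of this bound matches a minimax lower bound up to logarithms. The hard instance uses the varying radius of Lu et al. outside the parameter range that they allow.

| | Rule | Revenue-ordered | Planning | Suboptimality of PR²B |
|---|---|---|---|---|
| Lu et al. (2026) | two examples | yes | polynomial | $\widetilde O(K/\sqrt n)$ |
| This work | every admissible rule | yes | polynomial | $\widetilde O(K^{3/2}/\sqrt n)$, minimax optimal over the class |
| This work | every other rule | no | NP-hard | $\Omega(1)$ as $n\to\infty$ |

*Table 1. Worst-case guarantees with bounded attractions. Here $n$ is the least number of displays of an item in the optimal assortment.*

### 1.2 Related Works

**Robust assortment optimization.** Revenue ordering under MNL is due to Talluri and van Ryzin (2004). Rusmevichientong and Topaloglu (2012) extended it to uncertain MNL parameters, and Jin et al. (2022) to a Kullback–Leibler (KL) ball of constant radius. Zhang et al. (2026) treat contextual MNL models under three divergences. The closest work is Lu et al. (2026), whose framework and learning algorithm we use. Decision-dependent uncertainty sets are hard in general (Nohadani and Sharma, 2018), but we know of no earlier classification of radius rules.

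**Data-driven assortment optimization.** Dong et al. (2023) applied pessimism to offline assortment learning. Han et al. (2025) identified item-wise coverage, using the rank-breaking estimates of Saha and Gaillard (2024). The underlying monotonicity argument goes back to Agrawal et al. (2019). Our upper bound follows their outline, with new monotonicity and sensitivity lemmas.

**Complexity of assortment planning.** Reductions from PARTITION with one distinguished item appear in Davis et al. (2014) for nested logit, and in Goutam et al. (2019) for an outside option that grows with total attraction. We show that every inadmissible rule supports such a reduction. Our planning algorithm combines the line sweep of Rusmevichientong et al. (2010) with quasi-convexity along polytope edges, as in Hwang and Rothblum (1996).

### 1.3 Notations

Let $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$ and $v(S)=\sum_{i\in S}v_i$. The vector $v_S$ equals $v$ on $S$ and zero elsewhere, and $\mathbf e_j$ is the $j$-th unit vector. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws, and $\eta(x)=x\log x$.

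## 2 Preliminaries of Robust Set Size Rules

### 2.1 Problem Setups

**Choice model and robust expected revenue.** Item $i\in[N]$ has attraction $0<v_i\le v_{\max}$ and revenue $r_i\in[0,1]$. The no-purchase option has $v_0=1$ and $r_0=0$. For $w\in\mathbb R^N_{\ge0}$, put $w_0=1$, $y(w)=\sum_{i\ge0}w_i$ and $P_w(i)=w_i/y(w)$. A customer offered $S$ chooses according to $P_{v_S}$.

A *rule* is a function $\rho:[1,\infty)\to[0,\infty]$ that is positive on $(1,\infty)$. Set
$$\psi(y)=y\,e^{-\rho(y)},\qquad I=\{y:\psi(y)>1\}.$$
We assume that $\psi$ is continuous, and twice continuously differentiable on $I$. Define
$$R(w)=\min\Big\{\sum_iQ(i)r_i:\ D_{\rm KL}(Q\|P_w)\le\rho(y(w))\Big\},\qquad R(S;v)=R(v_S).$$
An optimal assortment $S^\star$ maximizes $R(S;v)$ subject to $|S|\le K$, and $\mathrm{SubOpt}(S)=R(S^\star;v)-R(S;v)$.

Dependence on $y$ alone is natural. It holds for any radius that ignores item labels and is unchanged when two items are merged into one of the same total attraction.

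In statements about running time, the instance is rational and the rule is fixed. We then assume that $\psi(y)$ can be computed to $k$ bits in time polynomial in $k$ and the bit length of $y$.

**Dual formulation.** KL duality (Hu and Hong, 2013; Lu et al., 2026, Section 2.1), with dual variable $1/\theta$, gives
$$R(w)=\max\Big\{0,\ \sup_{\theta>0}H(w,\theta)\Big\},\qquad H(w,\theta)=\frac1\theta\log\frac{\psi(y(w))}{Z(w,\theta)},\tag{1}$$
where $Z(w,\theta)=\sum_{i\ge0}w_ie^{-\theta r_i}\ge1$. In particular, $R(w)=0$ unless $y(w)\in I$.

### 2.2 Examples and the Admissibility Criterion

**Example 2.1 (Constant robust set size).** If $\rho\equiv c$, then $\psi(y)=e^{-c}y$.

**Example 2.2 (Varying robust set size).** For $a>0$, let $\rho_a(y)=-\log\,(1-a/y)_+$, so that $\psi(y)=(y-a)_+$. Lu et al. obtain this rule by perturbing the prior $P_v$ within KL distance $\rho_0$ and then conditioning on $S_+$. This corresponds to $a=(1-e^{-\rho_0})(1+v([N]))$.

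They assume $a<1$, but the interpretation holds for all $a$. By the chain rule, the cheapest prior with conditional law $Q$ costs $-\log(1-\pi+\pi e^{-D_{\rm KL}(Q\|P_{v_S})})$, where $\pi=P_v(S_+)$.

For $y\in I$, let $p=1-1/y$, and let $q=q(y)\in(0,p)$ solve $\mathrm{kl}(q\|p)=\rho(y)$. Thus $q$ is the smallest purchase probability in the ball. Define
$$V(y)=\psi(y)\,q(1-q)\log^2\frac{p(1-q)}{q(1-p)}.$$

**Definition 2.3 (Admissible rule).** A rule is *admissible* if, for every $y\in I$,
$$\boxed{\ 0<\psi'(y)\le1\qquad\text{and}\qquad D(y):=\psi''(y)+\frac{\big(\psi'(y)\log\psi'(y)\big)^2}{V(y)}\ \ge\ 0.\ }$$

**Proposition 2.4 (Examples on both sides).** Let $a,c,\kappa>0$ and $\gamma\ge0$.

1. Every rule with convex $\psi$ is admissible. This includes Examples 2.1 and 2.2.
2. If $\rho$ is admissible and $\rho(y_0)=\rho_a(y_0)$ for some $y_0\in I$, then $\rho(y)\ge\rho_a(y)$ for all $y\ge y_0$.
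3. The rule $\kappa\rho_a$ is admissible if and only if $\kappa\ge1$.
4. The rule $cy^{-\gamma}$ is admissible if and only if $\gamma\le1$.
5. The rule $1+\frac12\rho_{1/2}$ is admissible, although its $\psi$ is strictly concave.

*Proof.* The proof is in Appendix A.1. ∎

### 2.3 Learning from Observational Data

The data consist of fixed assortments $S_k$ with $|S_k|\le K$ and independent choices $i_k\sim P_{v_{S_k}}$. The learner knows the rule and the revenues. Let $n_j$ count the displays of item $j$, and let $n=\min_{j\in S^\star}n_j$.

We recall Pessimistic Robust Rank-Breaking (PR²B) from Lu et al., with confidence parameter $L=\log(3N/\delta)$.

1. For each item $j$, let $\tau_j$ count the samples with $j\in S_k$ and $i_k\in\{0,j\}$. Let $\hat p_j$ be the fraction of these with $i_k=j$.
2. Set $\underline p_j=\big(\hat p_j-\sqrt{2\hat p_j(1-\hat p_j)L/\tau_j}-L/\tau_j\big)_+$ and $\underline v_j=\underline p_j/(1-\underline p_j)$. If $\tau_j=0$, set $\underline v_j=0$.
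3. Discard the items with $\underline v_j=0$, and return an optimal assortment $\widehat S$ for $\underline v$.

## 3 Planning with a Known Nominal Model

**Theorem 3.1 (Planning under admissible rules).** Let $\rho$ be admissible.

1. If $K=N$ and $r_1\ge\dots\ge r_N$, then some assortment $\{1,\dots,m\}$ is optimal.
2. For every $K$, an $\epsilon$-optimal assortment can be found in time polynomial in the input length and $\log(1/\epsilon)$.

*Proof.* The proof is in Appendix A.2. ∎

The algorithm builds its list of candidates without looking at the rule. One list of polynomial size therefore serves all admissible rules at once. We have not optimized the degree of the polynomial.

**Theorem 3.2 (Planning under inadmissible rules).** Let $\rho$ be inadmissible.

1. There is an instance with $K=N=3$ whose unique optimal assortment is not revenue-ordered.
2. Planning is NP-hard, even with $K=N$ and at most two distinct revenues. Precisely, an algorithm as in Theorem 3.1(2) for these instances implies P = NP.

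*Proof.* The proof is in Appendix A.3. ∎

By Proposition 2.4, a seller who uses 99% of the radius in Example 2.2 faces an NP-hard problem. Guarding against both examples at once can also be NP-hard (Remark A.1). The hardness is weak, so it does not exclude running times polynomial in $1/\epsilon$.

## 4 Theoretical Analysis of Pessimistic Learning

### 4.1 Suboptimality Upper Bounds

Call a rule *monotone* if $R(S;v')\ge R(S;v)$ whenever $S$ is optimal for $v$ and $v'\ge v$. This property is what makes the plug-in step of PR²B pessimistic.

**Theorem 4.1 (Monotonicity).** A rule is monotone if and only if it is admissible.

*Proof.* The proof is in Appendix B.1. ∎

**Theorem 4.2 (Suboptimality of PR²B).** Let $\rho$ be admissible, and put $\rho^\star=\rho(1+v(S^\star))$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\widehat S)\le14\,(1+v_{\max})\,K\sqrt{\frac{\min\{e^{\rho^\star},\,1+Kv_{\max}\}\,\log(3N/\delta)}{n}}.$$

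*Proof.* The proof is in Appendix B.2. ∎

If the rule is also nonincreasing and the optimal value is positive, then $e^{\rho^\star}\le\inf I$. Each such rule therefore retains the rate $\widetilde O(K/\sqrt n)$, with a constant that depends on the rule. For Example 2.2 we have $\inf I=1+a$. In the range $a<1$, this recovers the general-revenue rate of Lu et al. without their burn-in condition.

### 4.2 Lower Bounds

**Theorem 4.3 (Failure under item-wise coverage).** Let $\rho$ be inadmissible. There are a two-item instance with $S^\star=\{1\}$ and a constant $g>0$ with the following property. For every sufficiently small $\delta$ and all sufficiently large $n$, there is a design with $n_1=n$ on which $\mathrm{SubOpt}(\widehat S)=g$ with probability at least $0.9$.

*Proof.* The proof is in Appendix B.3. ∎

Theorem 4.3 concerns PR²B and does not exclude other learners. The next bound applies to all of them.

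**Theorem 4.4 (Minimax lower bound).** Let $K\ge9$, $N=2K$, $n\ge K^3$ and $r_i=1$ for all $i\in[N]$. Use the admissible rule $\rho_a$ with $a=K/2-1$. There are a design that displays every item $n$ times, and a class $\mathcal V\subset(0,1]^N$ with $v([N])=K$ throughout, such that every learner satisfies
$$\max_{v\in\mathcal V}\ \mathbb E\big[\mathrm{SubOpt}(\widehat S)\big]\ \ge\ \frac{K^{3/2}}{504\,\sqrt n\,\log(4K)}.$$

*Proof.* The proof is in Appendix B.4. ∎

The worst case of Theorem 4.2 is thus sharp up to logarithms. The instance is Example 2.2 with known total attraction and prior radius $\rho_0<\log2$. For $a<1$, Lu et al. obtain the rate $\sqrt{K/n}$ under uniform revenues. Lifting that restriction costs a factor of $K$, up to logarithms.

Theorems 3.1, 3.2 and 4.1–4.3 combine into our main result.

**Corollary 4.5 (Dichotomy).** For every rule, the following are equivalent.

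1. The rule is admissible.
2. Every unconstrained instance has a revenue-ordered optimum.
3. The rule is monotone.
4. For every instance and all $\epsilon,\delta\in(0,1)$, PR²B is $\epsilon$-optimal with probability at least $1-\delta$ on every design with $n$ large enough.

If P ≠ NP and the rule is computable as in Section 2.1, these are also equivalent to polynomial-time planning.

### 4.3 Overview of Techniques

All of these properties depend on whether robust revenue can first rise and then fall as one item becomes more attractive.

**Lemma 4.6 (No interior peak).** Let $\rho$ be admissible. Consider a segment in $\mathbb R^N_{\ge0}$ parallel to $\mathbf e_j$, or to $v_j\mathbf e_j-v_i\mathbf e_i$ with $v_i,v_j>0$. Then $R$ attains its maximum over the segment at an endpoint.

**Lemma 4.7 (An interior peak).** Let $\rho$ be inadmissible. There are rationals $u,h>0$ and $r_1,r_2\in(0,1)$ such that the two-item revenue $f(s)=R((u,s))$ is twice continuously differentiable on $[0,2h]$ and satisfies
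$$f''<0\ \text{ and }\ f>2h\ \text{ on }[0,2h],\qquad f'(0)>0,\qquad f(h)<f(0).$$
In particular, $f$ has a unique maximizer $s^\star$ on $[0,2h]$, and $0<s^\star<h$.

Both lemmas are proved in Appendix C. At a critical point along $\mathbf e_j$, the curvature of $R$ has the sign of $\psi''+\eta(\psi')^2/C$. The second term comes from re-optimizing the dual variable, and $C/\psi$ is the variance of the worst-case log-likelihood ratio. This variance depends on the whole instance. The key step shows that $C\le V(y)$, with equality for uniform revenues, which reduces a condition on all instances to an inequality in one variable. The bound $\psi'\le1$ then ensures that exchanging two items creates no new peaks.

## 5 Conclusions

For smooth radii determined by total attraction, revenue ordering, efficient planning and plug-in pessimism hold or fail together, according to one explicit inequality. The varying radius of Lu et al. is the fastest-decreasing rule on the tractable side, and at large budgets it attains the worst statistical rate of that side up to logarithms. Classifying radii that depend on other features of the assortment remains open.

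## Appendix A: Proofs for the Examples and for Planning

Appendices A and B use the technical lemmas of Appendix C, which can be read first.

### A.1 Proof of Proposition 2.4

(1) For $y\in I$, convexity and $\psi(1)\le1<\psi(y)$ give $\psi'(y)>0$. Convexity and the bound $\psi(x)\le x$ for all $x$ give $\psi'(y)\le1$. Also $D\ge\psi''\ge0$.

(2) Since $\psi'>0$ on $I$, we have $[y_0,\infty)\subset I$. Hence $\psi(y)\le\psi(y_0)+y-y_0=y-a$.

(3, 4) The function $y\mapsto y\,\phi(1/y)$ is convex whenever $\phi$ is. Apply this to $\phi(x)=(1-ax)_+^\kappa$ for $\kappa\ge1$, and to $\phi(x)=e^{-cx^\gamma}$ for $\gamma\le1$.

If $\kappa<1$, then Bernoulli's inequality gives, for all $y>a$,
$$\psi'(y)=\frac{1-(1-\kappa)a/y}{(1-a/y)^{1-\kappa}}>1.$$
If $\gamma>1$, then $y-\psi(y)$ is positive and tends to zero, so $\psi'>1$ at arbitrarily large points. In both cases $I$ contains all large $y$.

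(5) Here $\psi(y)=e^{-1}\sqrt{y(y-1/2)}$, and $y>2$ on $I$. Differentiating gives $\psi'\in[1/3,1/2]$ on $I$, so $\eta(\psi')^2\ge1/9$. It also gives
$$0<-\psi''(y)=\frac{1}{16e\,(y(y-1/2))^{3/2}}\le\frac1{16y^3}.$$
By (6) below, $V=A\log^2A+(y-1)B\log^2B$ with $0<B<1<A\le y$. Hence $V\le y\log^2y+y\le y^3$, and $D>0$. ∎

### A.2 Proof of Theorem 3.1

**Revenue ordering.** Let $S$ be optimal. Build $w\le v$ by filling coordinates $1,2,\dots$ in order until the total attraction reaches $v(S)$. Then $y(w)=y(v_S)$ and $Z(w,\theta)\le Z(v_S,\theta)$ for every $\theta$, so $R(w)\ge R(S;v)$. At most one coordinate of $w$ is partly filled. By Lemma 4.6 it can be emptied or filled without loss.

**The algorithm.** Let $0<\epsilon<1$, $Y=1+v([N])$ and $\xi=\epsilon^2/(2Y)$.

*Step 1: a chain of assortments for a cost vector $c\in\mathbb R^N$.* Give item $i$ the score $v_i(\beta-c_i)$, and add $K$ dummy items of attraction zero. As $\beta$ runs from $-\infty$ to $\infty$, keep the items sorted by decreasing score, ordering identical score lines by index. At each crossing, update the order by bubble sort, which transposes adjacent tied items. Record the real items in the first $K$ positions, initially and after each transposition.

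This gives a chain $S_0=\emptyset,S_1,\dots,S_m$ with $m=O(N^2)$, where $S_m$ has the largest feasible total attraction. Consecutive sets differ by at most one addition or exchange, and both maximize the total score for a common $\beta$.

Let $S$ be any feasible assortment. Since $v(S_0)\le v(S)\le v(S_m)$, some segment $[v_{S_k},v_{S_{k+1}}]$ contains a point $w$ of total attraction $v(S)$. Comparing scores at the common $\beta$ yields
$$y(w)=y(v_S),\qquad\sum_{i\in[N]}w_ic_i\le\sum_{i\in S}v_ic_i.\tag{2}$$

The chain is determined by the weak order of the crossing points $(v_ic_i-v_jc_j)/(v_i-v_j)$ with $v_i\ne v_j$, including those with a dummy. It thus depends only on the signs of $O(N^4)$ linear forms in $c$.

*Step 2: all dual variables at once.* Cover $[\epsilon,Y/\epsilon]$ by $O(1+\log(Y/\epsilon))$ intervals $[\vartheta,2\vartheta]$, and let $k_0=\lceil\log(1/\xi)\rceil$. On each interval, put $c_i(\theta)=0$ if $\vartheta r_i\ge k_0$. Otherwise let $c_i(\theta)$ be the first $10k_0$ terms of the Taylor series of $e^{-\theta r_i}$. In both cases $|c_i(\theta)-e^{-\theta r_i}|\le\xi$.

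The linear forms of Step 1 become rational polynomials in $\theta$ of polynomial degree and bit length. Real roots of such polynomials can be isolated in polynomial time (Basu et al., 2006, Chapter 10). Choose a rational point in each open subinterval cut out by the roots of the nonzero ones. Let $\mathcal L$ be the union of the chains at these points. Then $\mathcal L$ contains the chain of $c(\theta)$ for all but finitely many $\theta\in[\epsilon,Y/\epsilon]$.

*Step 3: accuracy.* We may assume $R(S^\star;v)>0$. For each such $\theta$, apply (2) to $S^\star$. It gives $Z(w,\theta)\le Z(v_{S^\star},\theta)+\epsilon^2$. Since $Z\ge1$ and $\theta\ge\epsilon$, Lemma 4.6 implies
$$\max_{S\in\mathcal L}R(S;v)\ge R(w)\ge H(w,\theta)\ge H(v_{S^\star},\theta)-\epsilon.$$
By continuity, the outer inequality holds on all of $[\epsilon,Y/\epsilon]$. Lemma C.1 now shows that $\mathcal L$ contains a $2\epsilon$-optimal assortment.

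*Step 4: evaluation.* Replacing $\psi$ by $\max\{\psi,1\}$ does not change (1), and $H$ is concave in $1/\theta$. By Lemma C.1, ternary search therefore evaluates each $R(S;v)$ within $O(\epsilon)$ in polynomial time. Return the best member of $\mathcal L$ and rescale $\epsilon$. ∎

### A.3 Proof of Theorem 3.2

Take the parameters of Lemma 4.7. Call the item with attraction $u$ and revenue $r_1$ the *anchor*, and call the remaining items, of revenue $r_2$, *fillers*. Without the anchor, fillers of total attraction at most $2h$ earn at most their nominal purchase probability, which is below $2h$. Such assortments are worse than every value of $f$.

**Revenue ordering fails.** Use two fillers, of attractions $s^\star$ and $h$. The unique optimum consists of the anchor and the first filler. This remains true after the revenue of the second filler is raised slightly. The optimum then omits an item of higher revenue than one it contains.

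**NP-hardness.** PARTITION asks whether positive integers $k_1,\dots,k_m$ of sum $2T$ have a subset of sum $T$. Fix constants $\nu>0$ and rational $\epsilon_0>0$ such that
$$f(s^\star)-f(s)\ge\nu(s-s^\star)^2\ \text{ on }[0,2h],\qquad\epsilon_0\le\nu(s^\star)^2/16.$$
Put $\epsilon=\epsilon_0/T^2$. Step 4 above does not use admissibility, so we can evaluate the concave function $f$ efficiently. Ternary search finds a rational $\hat s\in[0,h]$ with $f(\hat s)\ge f(s^\star)-\epsilon$ in polynomial time. It follows that $|\hat s-s^\star|\le s^\star/(4T)$.

Take the anchor and fillers of attractions $\hat sk_j/T$, whose total is at most $2h$. If a set of fillers has $\sum k_j\ne T$, then its attraction $s$ satisfies
$$|s-s^\star|\ge\frac{\hat s}{T}-\frac{s^\star}{4T}\ge\frac{s^\star}{2T}.$$
Together with the anchor it earns at most $f(s^\star)-4\epsilon$. Assortments without the anchor earn less than $f(0)\le f(s^\star)-4\epsilon$. A subset of sum $T$, together with the anchor, earns at least $f(s^\star)-\epsilon$. Any $\epsilon$-optimal assortment therefore reveals a partition whenever one exists. ∎

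**Remark A.1 (Guarding against both examples).** The union of the two ambiguity sets has the nonsmooth radius $\max\{c,\rho_a\}$. Suppose that $a$ and $e^{-c}$ are rational, and that the crossing point $y_0=a/(1-e^{-c})$ satisfies $y_0-a>1$. Then planning is again NP-hard.

To see this, consider a unit-revenue item with $y=y_0$. In the notation of (3), choose a rational $r_2<1$ slightly above $t$, so that $e^{-c}<z_2<1$. By (4), adding filler near this point raises revenue under $\rho_a$, which binds below $y_0$. It lowers revenue under the constant rule, which binds above $y_0$. For small rational $h$, an anchor of attraction $y_0-1-h$ thus gives a peak at $s=h$, with slopes bounded away from zero on both sides. Fillers of attractions $hk_j/T$ complete the same reduction.

## Appendix B: Proofs for Learning

### B.1 Proof of Theorem 4.1

Let $\rho$ be admissible and let $S$ be optimal for $v$. We may assume $R(S;v)>0$. By (4), the partial derivative of $R$ in coordinate $j$ has the sign of $G_j=\psi'-z_j$. Moreover, $G_k\ge G_j$ whenever $r_k\ge r_j$.

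Let $j$ have the lowest revenue in $S$. If $G_j<0$ at $v_S$, then slightly reducing $w_j$ increases $R$. Lemma 4.6 then gives $R(S\setminus\{j\};v)>R(S;v)$, a contradiction. Hence $G_j\ge0$.

Raise $w_j$ from $v_j$ to $v_j'$. By Lemma C.3, $R$ does not decrease and $G_j$ stays nonnegative. At the new point, $G_k\ge0$ for every remaining item $k\in S$. Repeating this step in order of increasing revenue gives $R(S;v')\ge R(S;v)$.

If $\rho$ is inadmissible, take $v=(u,s^\star)$ and $v'=(u,h)$ from Lemma 4.7, with $K=2$. The set $\{1,2\}$ is optimal for $v$, and its revenue falls from $f(s^\star)$ to $f(h)$. ∎

### B.2 Proof of Theorem 4.2

Let $\Gamma=(1+v_{\max})K\sqrt{L/n}$ and $y^\star=1+v(S^\star)$. The claim is trivial if $\Gamma>1/3$ or $R(S^\star;v)=0$, so assume otherwise. Then $\psi(y^\star)>1$.

On the event of Lemma C.5, apply Theorem 4.1, the optimality of $\widehat S$, and Lemma C.4 in turn:
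$$R(\widehat S;v)\ge R(\widehat S;\underline v)\ge R(S^\star;\underline v)\ge R(S^\star;v)-\frac{14\Gamma\sqrt{y^\star}}{\psi(y^\star)}.$$
Finally, $y^\star/\psi(y^\star)^2\le y^\star/\psi(y^\star)=e^{\rho^\star}$, and $e^{\rho^\star}<y^\star\le1+Kv_{\max}$. ∎

**Remark B.1 (Approximate planning suffices).** Appendix B.1 uses only that no single deletion improves $S$. Start from an $\epsilon$-optimal set for $\underline v$, and evaluate revenues within $\epsilon$. Repeatedly delete any item whose removal appears to cost at most $2\epsilon$. No deletion improves the final set, and it is $(4K+1)\epsilon$-optimal. Theorem 4.2 thus holds for a polynomial-time learner, up to this additive term.

### B.3 Proof of Theorem 4.3

Take $v=(u,h)$ from Lemma 4.7 and $K=2$. Then $S^\star=\{1\}$, and $\{1,2\}$ has suboptimality $g=f(0)-f(h)>0$. With $p=h/(1+h)$, choose $\ell>0$ such that
$$p-\sqrt{2p(1-p)\ell}-\ell=\frac{s^\star}{1+s^\star}.$$
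Display $\{1\}$ exactly $n$ times and $\{2\}$ exactly $\lceil L/\ell\rceil$ times. As $L\to\infty$ and $n/L\to\infty$, the law of large numbers gives $\underline v\to(u,s^\star)$ in probability. The unique optimum at $(u,s^\star)$ is $\{1,2\}$. By continuity of $R$, PR²B returns this set with probability tending to one. ∎

### B.4 Proof of Theorem 4.4

**Step 1: hard instances and data.** Let $\epsilon=\frac18\sqrt{K/n}$, so that $K\epsilon\le1/8$. For $\sigma\in\{\pm1\}^K$, set
$$v_j=\tfrac12+\sigma_j\epsilon,\qquad v_{K+j}=\tfrac12-\sigma_j\epsilon\qquad(j\in[K]).$$
Display each of $[K]$ and $[2K]\setminus[K]$ exactly $n$ times.

**Step 2: sensitivity of the revenue.** With unit revenues, $R=q(y)$ on $I$ and $R=0$ elsewhere. By (4) and (6), $q'=(1-B)/(\theta\psi)>0$. Hence $S^\star$ consists of the $K$ items of attraction $\frac12+\epsilon$, and we may assume $|\widehat S|=K$.

Every set of size $K$ has $|y-1-K/2|\le1/8$. On this interval $\psi\in[15/8,17/8]$, and $B\le\psi/(y-1)\le1/2$. Evaluating (1) at the dual variable $\log(4K)$, where $Z\le5/4$, gives $q\ge\log(3/2)/\log(4K)$. The optimal dual variable satisfies
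$$\theta q=\log A\le\log\psi\le2\log(3/2).$$
So $\theta\le2\log(4K)$, and $q'\ge1/(9\log(4K))$ throughout the interval.

**Step 3: testing.** Changing one offered attraction from $x$ to $x'$ changes $y$ to $y'=y+x'-x$. The KL divergence between the two choice distributions is
$$\frac xy\log\frac x{x'}+\log\frac{y'}y\le\frac{(x-x')^2}{y\,x'}.$$
Here $y\ge K/2$ and $x'\ge1/4$. Flipping one sign of $\sigma$ therefore changes the law of the data by at most $2n\cdot32\epsilon^2/K=1$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $\sigma$ makes at least $\frac K2(1-1/\sqrt2)\ge K/7$ sign errors in expectation, for some $\sigma$. Estimate $\sigma_j=1$ exactly when $j\in\widehat S$. If $\widehat S$ contains $m$ items outside $S^\star$, this estimator makes at most $2m$ errors, while $v(S^\star)-v(\widehat S)=2m\epsilon$. Hence
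$$\mathbb E\big[\mathrm{SubOpt}(\widehat S)\big]\ge\frac{\epsilon K}{63\log(4K)}=\frac{K^{3/2}}{504\sqrt n\log(4K)}.\qquad∎$$

## Appendix C: Technical Lemmas

**Lemma C.1 (Truncation).** If $y(w)\le Y$ and $0<\epsilon<1$, then restricting the supremum in (1) to $\theta\in[\epsilon,Y/\epsilon]$ lowers $R(w)$ by at most $\epsilon$. Consequently, $R$ is continuous.

*Proof.* We may assume $\rho=\rho(y(w))<\infty$. For $\theta>Y/\epsilon$, we have $H\le(\log Y)/\theta\le\epsilon$. For $\theta<\epsilon$, Jensen's inequality and Hoeffding's lemma give
$$H(w,\theta)\le\mathbb E_{P_w}[r]-\rho/\epsilon\le H(w,\epsilon)+\epsilon/8.$$
Thus $R$ is a locally uniform limit of continuous functions. ∎

**Derivatives of the robust revenue.** Suppose $t=R(w)>0$. We have $H\le1-\rho/\theta$ with $\rho>0$, and $H\le(\log y)/\theta$. The supremum in (1) is therefore attained at some $\theta\in(0,\infty)$. With $z_i=e^{\theta(t-r_i)}$, the conditions $H=t$ and $\partial_\theta H=0$ read
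$$\sum_{i\ge0}w_iz_i=\psi(y),\qquad\sum_{i\ge0}w_i\,\eta(z_i)=0.\tag{3}$$
Conversely, suppose $t,\theta>0$ satisfy (3). The strictly convex function $\vartheta\mapsto\sum_iw_ie^{\vartheta(t-r_i)}$ then has its minimum $\psi(y)$ at $\theta$. So $t=R(w)$, and $\theta$ is the unique dual maximizer.

Put $C=\sum_{i\ge0}w_iz_i\log^2z_i>0$. The Jacobian of (3) in $(t,\log\theta)$ has rows $(\theta\psi,0)$ and $(\theta\psi,C)$. By the implicit function theorem, $t$ and $\theta$ are twice continuously differentiable in $(w,r)$ wherever $R>0$.

Move along $w+sd$, where $\sum_{i\in[N]}d_i=1$, and write a dot for $d/ds$. Define
$$\bar z=\sum_{i\in[N]}d_iz_i,\qquad b=\sum_{i\in[N]}d_i\,\eta(z_i),\qquad G=\psi'(y)-\bar z.$$
Differentiating (3), with $\dot z_i=z_i\big(\theta\dot t+(\dot\theta/\theta)\log z_i\big)$, gives
$$\dot t=\frac{G}{\theta\psi},\qquad\frac{\dot\theta}{\theta}=-\frac{b+G}{C}.\tag{4}$$
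Substituting into $\dot G=\psi''-\sum_id_i\dot z_i$ yields
$$\dot G=\psi''+\frac{b^2}{C}+G\Big(\frac bC-\frac{\bar z}{\psi}\Big).\tag{5}$$

For a single unit-revenue item of attraction $y-1$, with $y\in I$, we have $t=q(y)$. Denote its values of $z_0$ and $z_1$ by $A(y)=e^{\theta q}>1$ and $B(y)=e^{-\theta(1-q)}<1$. Solving (3) gives
$$A=\psi(1-q),\qquad(y-1)B=\psi q,\qquad C=A\log^2A+(y-1)B\log^2B=V(y).\tag{6}$$
The last equality uses $\theta=\log(A/B)=\log\frac{p(1-q)}{q(1-p)}$.

**Lemma C.2 (Uniform revenues are extremal).** If $R(w)>0$ and $y=y(w)$, then $z_i\le z_0\le A(y)$ for all $i$, and $C\le V(y)$.

*Proof.* By (3), $Q(i)=w_iz_i/\psi$ is a distribution with $D_{\rm KL}(Q\|P_w)=\rho(y)$. Data processing gives $1-Q(0)\ge q$. Hence $z_0=\psi Q(0)\le A$. Also $z_i\le z_0$, because $r_i\ge0$.

For the second claim we use a quadratic comparison in the style of Bennett (1962). Let $\pi(x)=\pi_0+\pi_1x+\pi_2x^2$ interpolate $e^{-x}$ at $\log A$, and to first order at $\log B$. Strict convexity gives $\pi_2>0$. The interpolation remainder is
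$$e^{-x}-\pi(x)=-\tfrac16e^{-\zeta}(x-\log B)^2(x-\log A)$$
for some $\zeta$, so it is nonnegative for $x\le\log A$. Evaluate at $x=\log z_i$ and sum with weights $w_iz_i$. By (3), this gives $y\ge\pi_0\psi+\pi_2C$. For the single-item instance the same sum is an equality, $y=\pi_0\psi+\pi_2V$. ∎

Let $U=\{y\in I:0<\psi'(y)<A(y)\}$, which is an open set.

**Lemma C.3 (Revenue that rises keeps rising).** Assume one of the following.

- (a) The rule is admissible, and $d=(1+\mu)\mathbf e_j-\mu\mathbf e_i$ with $\mu\ge0$.
- (b) $D\ge0$ on $U$, and $d=\mathbf e_j$ with $r_j>0$.

If $R(w)>0$ and $G(0)\ge0$, then $G(s)\ge0$ and $R(w+sd)$ is nondecreasing, for all $s\ge0$ with $w+sd\ge0$.

*Proof.* While $G\ge0$, the revenue is nondecreasing by (4), and so it stays positive. It therefore suffices to show that $G$ cannot become negative just after a point $s_0$ with $G(s_0)=0$.

At $s_0$ we have $\psi'=\bar z$. In case (b), $\bar z=z_j<z_0\le A$, so $y\in U$. In both cases, then, $\psi'>0$, $\bar z>0$ and $D\ge0$ in a neighborhood of $s_0$. There $\eta(\bar z)=\eta(\psi')+O(|G|)$.

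In case (b), $b=\eta(\bar z)$. In case (a), $z_j=(\bar z+\mu z_i)/(1+\mu)$, so convexity of $\eta$ gives $b\le\eta(\bar z)$. In that case also $\eta(\psi')\le0$, because $\psi'\le1$. Either way, $b^2\ge\eta(\psi')^2-O(|G|)$. By (5) and Lemma C.2, there is a constant $M$ such that, near $s_0$,
$$\dot G\ge D-M|G|\ge-M|G|.$$
Suppose $G(s_2)<0$ at a nearby $s_2>s_0$, and let $s_1$ be the last zero of $G$ before $s_2$. Then $e^{-Ms}G(s)$ is nondecreasing on $[s_1,s_2]$ and starts at zero, a contradiction. ∎

**Proof of Lemma 4.6.** For an exchange with $v_i=v_j$, the value of $y$ is constant and $Z$ moves in the same direction for every $\theta$. So $R$ is monotone along the segment.

Otherwise, orient the segment so that $y$ increases. Its direction is then a positive multiple of one in Lemma C.3(a). An interior maximizer that beats both endpoints would have $R>0$ and $G=0$. By that lemma the far endpoint is at least as good, a contradiction. ∎

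**Proof of Lemma 4.7.** *Step 1: $D(y)<0$ for some $y\in U$.* Suppose not. Then Lemma C.3(b) applies. Fix $y_1\in I$.

The revenue $q$ of a single unit-revenue item tends to zero at the left end of the component of $I$ containing $y_1$. Hence $q'>0$ at some earlier point of that component. Lemma C.3(b) gives $G\ge0$ at $y_1$, that is, $\psi'(y_1)\ge B(y_1)>0$.

Suppose $\psi'(y_1)>1$. To the single-item instance at $y_1$, add a second item with attraction zero and revenue $r_2\in(0,q(y_1))$. Choose $r_2$ so close to $q(y_1)$ that $z_2<\psi'(y_1)$. By Lemma C.3(b), the revenue stays at least $q(y_1)$ as the second attraction tends to infinity. But it is at most the nominal revenue, which tends to $r_2<q(y_1)$. This is a contradiction.

Thus $0<\psi'\le1<A$ on $I$. So $U=I$ and the rule is admissible, contrary to assumption.

*Step 2: the peak.* Fix $y\in U$ with $D(y)<0$, and let $q,\theta$ belong to the single-item instance at $y$. Set $u=y-1$ and
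$$r_2=r_1\big(q-\theta^{-1}\log\psi'(y)\big).$$
The bracket is positive because $\psi'(y)<A=e^{\theta q}$. Choose $r_1>0$ small enough that both revenues are below one.

Scaling all revenues leaves the $z_i$ unchanged. At $s=0$ we therefore have $z_2=\psi'$, $G=0$, $b=\eta(\psi')$ and $C=V$. By (4) and (5), $f'(0)=0$ and $f''(0)$ has the sign of $D(y)<0$. Also $f(0)>0$.

Choose a rational $h>0$ so small that $f''<0$ and $f>2h$ on $[0,2h]$. Then $f(h)<f(0)$. These strict inequalities survive small changes of $(u,r_1,r_2)$. Raising $r_2$ slightly lowers $z_2$ at $s=0$ without changing $t$ or $\theta$ there, so it makes $f'(0)>0$. A further small perturbation makes all parameters rational. ∎

**Lemma C.4 (Sensitivity).** Let $\rho$ be admissible, $0\le w'\le w$ and $R(w)>0$. With $\Delta=y(w)-y(w')$,
$$R(w)-R(w')\le\frac{\Delta}{\psi(y(w))}.$$

*Proof.* Put $\psi_0=\psi(y(w))$. We may assume $0<\Delta<\psi_0$. Let $d=(w-w')/\Delta$ and $\phi(s)=1-R(w-sd)$.

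While the revenue is positive, the bound $\psi'\le1$ gives $\psi\ge\psi_0-s$. It also gives $\psi'-z_i\le1-z_i\le\theta(r_i-t)\le\theta\phi$. By (4), $\phi'\le\phi/(\psi_0-s)$, so $(\psi_0-s)\phi(s)$ is nonincreasing. Hence
$$\phi(s)-\phi(0)\le s\,\phi(s)/\psi_0\le s/\psi_0.$$
Apply this at $s=\Delta$, or at the first point where the revenue vanishes if that comes earlier. ∎

The last lemma is a version of the concentration bounds of Saha and Gaillard (2024) and Lu et al. (2026). We include a proof to fix the constants.

**Lemma C.5 (Concentration).** Suppose $\Gamma=(1+v_{\max})K\sqrt{L/n}\le1/3$. With probability at least $1-\delta$, we have $\underline v\le v$ and
$$\sum_{j\in S^\star}(v_j-\underline v_j)\le14\,\Gamma\sqrt{1+v(S^\star)}.$$

*Proof.* Fix $j$, condition on $\tau_j\ge1$, and drop the index. Then $\tau\hat p$ is binomial with parameter $p=v/(1+v)$. Put $\ell=L/\tau$, $\hat\sigma^2=\hat p(1-\hat p)$ and $\omega=\sqrt{2\hat\sigma^2\ell}+\ell$. By Chernoff's bound, with probability at least $1-2e^{-L}$,
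$$\ell\ge\mathrm{kl}(\hat p\|p)=\int_{\hat p}^p\frac{x-\hat p}{x(1-x)}\,dx\ge\int_0^{|\hat p-p|}\frac{x}{\hat\sigma^2+x}\,dx.$$
With upper limit $\omega$, the last integral is at least $\ell$, because $\log(1+x+x^2/2)\le x$ for $x\ge0$. Hence $|\hat p-p|\le\omega$, and $0\le p-\underline p\le2\omega$.

Next, $\hat\sigma^2\le p(1-p)+\omega$ and $\sqrt{2\omega\ell}\le\omega/2+\ell$ give $\omega\le2\sqrt{2p(1-p)\ell}+4\ell$. Since $x\mapsto x/(1-x)$ is increasing and convex,
$$0\le v-\underline v\le(1+v)^2(p-\underline p)\le4(1+v)\sqrt{2v\ell}+8(1+v)^2\ell.$$

For $j\in S^\star$, we have $\mathbb E\tau_j\ge n(1+v_j)/(K(1+v_{\max}))\ge8L$. So $\tau_j\ge\mathbb E\tau_j/2$ with probability at least $1-e^{-L}$, and then
$$v_j-\underline v_j\le8\Gamma\sqrt{v_j/K}+16\Gamma^2/K.$$
By Cauchy–Schwarz, the sum over $S^\star$ is at most $8\Gamma\sqrt{v(S^\star)}+16\Gamma^2\le14\Gamma\sqrt{1+v(S^\star)}$. The total failure probability is at most $3Ne^{-L}=\delta$. ∎
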